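# Confidence Sets Based on Tie-Preserving Estimators of Many Normal Means Are Necessarily Very Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k$ independent $d$-dimensional normal means, each observed with covariance $n^{-1}\mathrm{Id}$. Call a possibly randomized estimator $\varepsilon$-sparse if, uniformly in the parameter, it gives any two equal means different estimates with probability at most $\varepsilon\le 1/20$. We study the smallest radius of honest confidence balls for the individual means, of fixed level above $1/2$, centered at such an estimator. For fixed $\gamma\in(0,1)$ and $k\ge\varepsilon^{-1-\gamma}$, this radius is, up to constant factors, $n^{-1/2}$ times

$$\sqrt d+\frac1\varepsilon\sqrt{(d\wedge\log k)\Big(d\wedge\frac{\log k}{\log(\varepsilon^{-1}\log k)}\Big)} .$$

For $k\le\varepsilon^{-1+\gamma}$ it is of order $n^{-1/2}(\sqrt d+k\sqrt{\log(1/\varepsilon)})$. In between we determine it up to logarithmic factors. Preserving zeros, by contrast, costs only an additive term $\sqrt{\log(1/\varepsilon)}$. The first formula persists, with $G$ in place of $k$, if ties need to be preserved only when there are at most $G$ groups, none of them small, and $\varepsilon^{-1-\gamma}\le G\le k$.

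## 1 Sparse Estimators and Ties

We observe independent vectors

$$X_i\sim N(\theta_i,\,n^{-1}\mathrm{Id}_d),\qquad i=1,\dots,k,$$

with joint law $P_{n,\theta}$, where $\theta=(\theta_1,\dots,\theta_k)\in\mathbb R^{dk}$. One may think of $k$ treatment means, or of the unit-wise least squares estimates in a Gaussian panel with a common orthonormal design. Estimators may use all the data and may be randomized. We call $\hat\theta=(\hat\theta_1,\dots,\hat\theta_k)$ *$\varepsilon$-sparse* (for ties) if for all $\theta$, $i$ and $j$

$$P_{n,\theta}(\hat\theta_i\ne\hat\theta_j)\le\varepsilon\qquad\text{whenever }\theta_i=\theta_j. \tag{1}$$

Such an estimator sorts the units into non-overlapping groups, and each claim that two units differ has type I error at most $\varepsilon$.

This modifies the sparsity property of Pötscher (2009) in two ways. The restrictions $\theta_i=0$ become $\theta_i=\theta_j$. The error probability is bounded uniformly, as the coverage probability of an honest confidence set is. Every estimator satisfies (1) for some $\varepsilon\le1$, so the results below describe a trade-off that all estimators face.

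## 2 A Simple Example

Let $d=1$. Hard thresholding at $\sqrt{2\log(2/\varepsilon)/n}$ reproduces each zero with probability at least $1-\varepsilon$. It yields honest intervals of length $O(\sqrt{\log(1/\varepsilon)/n})$, whatever $k$ is.

Ties are different because equality is transitive. There are two obvious ways to achieve (1).

- Link units whose observations differ by at most $2\sqrt{\log(2/\varepsilon)/n}$, and average over connected components. A component can have length of order $k\sqrt{\log(1/\varepsilon)/n}$.
- Round all observations to a common, uniformly shifted grid of mesh $2/(\varepsilon\sqrt{\pi n})$. This satisfies (1) because $E|X_i-X_j|=2/\sqrt{\pi n}$ for tied units.

Both rules look wasteful. We shall see that for $d=1$ nothing is substantially better, while for large $d$ much better rules exist.

## 3 Comments on the "Oracle" Property

Pötscher (2009) showed, assuming only contiguity, that $\sqrt n$ times the diameter of an honest confidence set based on a sparse estimator cannot stay bounded. The divergence can be arbitrarily slow. It is quantified for particular estimators in Pötscher & Schneider (2010) and Schneider (2016). Song & Cheng (2018) give related trade-offs between false selections and risk. All of this concerns zeros.

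The grouping of means goes back at least to Tukey (1949) and Scott & Knott (1974). "Oracle" properties for grouping estimators are established in Bondell & Reich (2009), Ke, Fan & Wu (2015), Bonhomme & Manresa (2015), Su, Shi & Phillips (2016), and Ma & Huang (2017). These results assume fixed or well-separated group values, and they do not assert (1). Our results show what it costs to drop the separation.

The closest work is on replicability (Impagliazzo et al. (2022), Hopkins et al. (2024)). A replicable algorithm tends to return the same value on two independent samples when it is run with the same random seed. Applying it unit by unit gives an $\varepsilon$-sparse estimator. That literature uses randomized rounding, identifies the connection with isoperimetry, and obtains essentially the order $d/\varepsilon$ for $\sqrt n$ times the error. Its lower bounds do not cover estimators that pool the units. We find that pooling helps, unless $\log k$ is at least of order $d\log(d/\varepsilon)$.

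To my knowledge, the lower bounds for pooling estimators and the dependence on $k$ are new. Our upper bound uses the random partitions of Charikar et al. (1998). It also adapts an idea of Eldan (2020) and El Alaoui & Montanari (2022): entropy limits the number of noise levels at which a posterior covariance can be large.

## 4 Results

Norms are Euclidean. Fix $\delta\in(1/2,1)$. Let $R_n(k,d,\varepsilon)$ be the infimum of all $R$ for which some $\varepsilon$-sparse estimator satisfies

$$\min_i\inf_{\theta\in\mathbb R^{dk}}P_{n,\theta}(\|\hat\theta_i-\theta_i\|\le R)\ge\delta. \tag{2}$$

Without (1) this radius would be of order $\sqrt{d/n}$. Put

$$r(k,d,\varepsilon)=\sqrt d+\frac1\varepsilon\sqrt{(d\wedge\log k)\Big(d\wedge\frac{\log k}{\log(\varepsilon^{-1}\log k)}\Big)} .$$

**Theorem 1.** *Let $k\ge2$, $d\ge1$, $0<\varepsilon\le1/20$ and $\gamma\in(0,1)$. The following hold with constants depending only on $\delta$ and $\gamma$.*

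*(i) If $k\ge\varepsilon^{-1-\gamma}$, then $\sqrt n\,R_n\asymp r(k,d,\varepsilon)$.*

*(ii) If $k\le\varepsilon^{-1+\gamma}$, then $\sqrt n\,R_n\asymp\sqrt d+k\sqrt{\log(1/\varepsilon)}$.*

*(iii) Otherwise,*

$$\sqrt d+\min(k/\log k,\,1/\varepsilon)\lesssim\sqrt n\,R_n\lesssim\sqrt d+\min(k,\,1/\varepsilon)\sqrt{\log k}.$$

The lower bound in (i) extends to sets of arbitrary shape and random size.

**Theorem 2.** *Let $\gamma\in(0,1)$, $0<\eta\le1/2$, $0<\varepsilon\le\eta/10$ and $k\ge\varepsilon^{-1-\gamma}$. Let $\hat\theta$ be $\varepsilon$-sparse. For each $i$, let $C_i$ be a random set that contains $\hat\theta_i$ and covers $\theta_i$ with probability at least $\delta'$ for every $\theta$. Then, for some $c>0$ depending only on $\gamma$ and $\eta$,*

$$\max_i\sup_\theta P_{n,\theta}\big(\sqrt n\,\mathrm{diam}(C_i)\ge c\,r(k,d,\varepsilon)\big)\ge\delta'-\eta .$$

[Inner probability is meant if the event is not measurable.]

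Some consequences of Theorem 1:

- For $d=1$ and $k\ge\varepsilon^{-1-\gamma}$, the radius is of order $1/(\varepsilon\sqrt n)$. It does not shrink at all if $\varepsilon\le n^{-1/2}$. For zeros, any $\varepsilon=e^{-o(n)}$ is compatible with shrinking intervals.
- For $d=1$ and the Bonferroni-type choice $\varepsilon=k^{-2}$, $k\ge5$, the radius is of order $k\sqrt{\log k/n}$.
- For fixed $\varepsilon$, $k\ge\varepsilon^{-1-\gamma}$ and $d\to\infty$, the classical order $\sqrt{d/n}$ is attainable if and only if $\log k=O(\sqrt{d\log d})$.

The estimators attaining the upper bounds are randomized. [If the $X_i$ are averages of $n\ge2$ normal observations, the residuals can serve as the seed.] For $d>\log k/\log(\varepsilon^{-1}\log k)$, the estimator in (i) is obtained from a minimax theorem and is not explicit.

### 4.1 Partially Sparse Estimators

One might suspect that these bounds are caused by isolated tied pairs, whereas applications involve large groups. Let $\Theta_G$ be the set of $\theta$ whose entries take at most $G$ distinct values, each at least $k/(3G)$ times. Call $\hat\theta$ *$\varepsilon$-sparse on $\Theta_G$* if (1) holds for $\theta\in\Theta_G$. Coverage is still required for every $\theta$.

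**Theorem 3.** *Let $\varepsilon^{-1-\gamma}\le G\le k$. If $\varepsilon$-sparsity is required only on $\Theta_G$, then Theorem 1(i) and Theorem 2 hold with $r(G,d,\varepsilon)$ in place of $r(k,d,\varepsilon)$. The constants do not depend on $G$ or $k$.*

Since $\Theta_k=\mathbb R^{dk}$, Theorem 3 contains Theorem 1(i) and Theorem 2. By rescaling we take $n=1$ from now on and drop it from the notation. The letter $C$ denotes absolute constants.

### 4.2 The Lower Bound

**Proposition 4.** *Let $0<\eta\le1/2$, $0<\varepsilon\le\eta/10$ and $2\le G\le k$. Let the integers $1\le m\le d$ and $1\le s\le(m+1)/2$ satisfy*

$$(66/\eta)^{m+2}(s/\varepsilon)^s\log G\le G. \tag{3}$$

*If $\hat\theta$ is $\varepsilon$-sparse on $\Theta_G$, then $P_\theta(\|\hat\theta_i-\theta_i\|\le R)<\eta$ for some $\theta$ and $i$, where $R=\eta\sqrt{ms}/(4000\varepsilon)$.*

**Proof.** Suppose that all these probabilities are at least $\eta$. We spread the means over the $s$-dimensional faces of a coarse grid in $\mathbb R^m$. The estimator then induces a smooth partition of these faces whose boundary is impossibly small.

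*Step 1: The prior.* Identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^d$. Put

$$B=\lceil32/\eta\rceil,\qquad\Lambda=\frac{\eta\sqrt s}{1000\varepsilon},\qquad H=(B-1)\Lambda,\qquad\Gamma=\{0,\Lambda,\dots,H\},$$

so that $R=\Lambda\sqrt m/4$. For $S\subseteq\{1,\dots,m\}$ with $|S|=s$ and $T\subseteq\mathbb R$, let $F_S(T)$ be the set of points of $\mathbb R^m$ whose coordinates in $S$ lie in $T$ and whose other coordinates lie in $\Gamma$. Let

$$\mathcal N=\bigcup_SF_S\big(s^{-1/2}\mathbb Z\cap[-2,H+2]\big),\qquad M=|\mathcal N|.$$

Since $\sqrt s(H+4)+1\le s/\varepsilon$, we have $M\le(2B)^m(s/\varepsilon)^s$. As $x/\log x$ increases for $x\ge e$, condition (3) gives

$$M\le G,\qquad s/\varepsilon\le k,\qquad k\ge128\eta^{-2}M\log k\ge512M\log k. \tag{4}$$

Draw $\theta_1,\dots,\theta_k$ independently and uniformly from $\mathcal N$, and then draw the data. Write $\mathbb E$ for the resulting expectation. The vectors $U_i$ formed by the first $m$ coordinates of $X_i$ are i.i.d. with density $q=M^{-1}\sum_{v\in\mathcal N}\varphi(\cdot-v)$, where $\varphi$ is the standard normal density. For $z\in\mathbb R^m$ define

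$$w_i(z)=\varphi(U_i-z)/q(U_i).$$

For functions of the data, weighting by $w_i(z)$ has the effect of resetting $\theta_i$ to $z$. Hence

$$\mathbb E\,w_i(z)\mathbf 1(\|\hat\theta_i-z\|\le R)\ge\eta. \tag{5}$$

Now reset both $\theta_i$ and $\theta_j$ to some $v\in\mathcal N$. The parameter lies in $\Theta_G$ unless some point of $\mathcal N$ receives fewer than $(k-2)/(2M)$ of the other units. By Chernoff's bound and (4), this has probability at most $Me^{-(k-2)/(8M)}\le k^{-31}$. Therefore

$$\mathbb E\,w_i(v)w_j(v)\mathbf 1(\hat\theta_i\ne\hat\theta_j)\le\varepsilon+k^{-31}.$$

Every $z\in F_S([-1,H+1])$ is the mean of a random $V\in\mathcal N$ with $E_V\|V-z\|^2\le1/4$, obtained by rounding the coordinates in $S$ without bias. Note that

$$\log w_i(z)=E_V\log w_i(V)+\tfrac12E_V\|V-z\|^2,\qquad w_i(V)\le M.$$

Applying Jensen's inequality to $w_i(z)$ and to $w_i(z)w_j(z)$ gives

$$w_i(z)\le e^{1/8}M,\qquad\mathbb E\,w_i(z)w_j(z)\mathbf 1(\hat\theta_i\ne\hat\theta_j)\le1.3\,\varepsilon. \tag{6}$$

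Now fix $z\in F_S([0,H])$, and let $\xi_i$ be the vector of $S$-coordinates of $U_i-z$. Apply the first bound in (6) at the point $z+\xi_i/\|\xi_i\|$. This gives $w_i(z)e^{\|\xi_i\|}\le e^{5/8}M$. Thus both $w_i(z)$ and $w_i(z)\|\xi_i\|^2$ are at most $2M$.

*Step 2: A smooth partition.* For each distinct value $a$ among $\hat\theta_1,\dots,\hat\theta_k$, define smooth functions of $z$ by

$$\omega_i=\frac{w_i}{\sum_jw_j},\qquad p_a=\sum_{i:\hat\theta_i=a}\omega_i,\qquad f_a=3p_a^2-2p_a^3.$$

Then $p_a^2\le f_a\le2p_a$. Write $\nabla_S$ for the gradient in the coordinates in $S$. We claim that for each $z\in F_S([0,H])$

$$\mathbb E\sum_af_a(z)\mathbf 1(\|a-z\|\le R)\ge\eta/4,\qquad\mathbb E\sum_a\|\nabla_Sf_a(z)\|\le40\,\varepsilon. \tag{7}$$

Let $g=k^{-1}\sum_iw_i(z)$. Let $\mathcal E$ be the event that $g\ge1/2$ and that $k^{-1}\sum_iw_i(z)\xi_i\xi_i'$ has operator norm at most 2. The summands have means $1$ and $\mathrm{Id}_s$, respectively, and are bounded by $2M$.

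We use the matrix Chernoff bound (Tropp (2012)). It says that a sum of independent positive semidefinite $s\times s$ matrices of norm at most $\beta$, with expected sum $k\,\mathrm{Id}_s$, has norm above $2k$ with probability at most $s(e/4)^{k/\beta}$. Together with the scalar Chernoff bound it yields

$$\mathbb P(\mathcal E^c)\le(s+1)e^{-k/(16M)}\le k^{-31}.$$

Put

$$Q=\sum_ap_a(1-p_a)=\sum_{i,j}\omega_i\omega_j\mathbf 1(\hat\theta_i\ne\hat\theta_j)\le1.$$

On $\mathcal E$ we have $\omega_i\le2w_i/k$. So (6) gives $\mathbb E\,Q\mathbf 1_{\mathcal E}\le5.2\varepsilon$, and hence $\mathbb EQ\le6\varepsilon$.

We also have $\sum_i|\omega_i-w_i/k|=|g-1|$ and $\mathbb E|g-1|\le\sqrt{2M/k}\le\eta/8$. By (5) and $f_a\ge p_a-p_a(1-p_a)$, the first expectation in (7) is at least $\eta-\eta/8-6\varepsilon\ge\eta/4$.

For the second, note that $\nabla_Sp_a=\sum_i\omega_i(\mathbf 1(\hat\theta_i=a)-p_a)\xi_i$. By Cauchy–Schwarz,

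$$\|\nabla_Sp_a\|\le\tfrac12\Big\|\sum_i\omega_i\xi_i\xi_i'\Big\|_{\mathrm{op}}^{1/2}.$$

The right side is at most 1 on $\mathcal E$, and it is always at most $\frac12\max_i\|\xi_i\|$. Moreover, $\mathbb E\max_i\|\xi_i\|^2\le ks(H+3)^2\le k^3$. Since $\nabla_Sf_a=6p_a(1-p_a)\nabla_Sp_a$, the second expectation in (7) is at most $6\cdot5.2\varepsilon+3(k^3k^{-31})^{1/2}\le40\varepsilon$. This proves (7).

*Step 3: An isoperimetric inequality.* Independently of everything so far, choose a uniformly random set $S_0$ of $s-1$ coordinates and a uniformly random coordinate $\nu\notin S_0$. Put $S=S_0\cup\{\nu\}$. Let $Z$ have independent coordinates, uniform on $[0,H]$ in $S_0$ and uniform on $\Gamma$ elsewhere. Obtain $Z^*$ from $Z$ by redrawing coordinate $\nu$ uniformly on $[0,H]$. Both points lie in $F_S([0,H])$. Given $(S,Z^*)$, the index $\nu$ is uniform on $S$.

Let $f\ge0$ be smooth and let $a\in\mathbb R^d$. Condition on $S_0$, $\nu$ and all coordinates of $Z$ other than $\nu$. At most one of the $B$ possible values of $Z_\nu$ satisfies $|Z_\nu-a_\nu|<\Lambda/2$. The value of $f$ there exceeds the average of $f$ over these $B$ points by at most $\int_0^H|\partial_\nu f|$. Therefore

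$$E\,f(Z)\mathbf 1(|Z_\nu-a_\nu|<\Lambda/2)\le\frac{Ef(Z)+H\,E|\partial_\nu f(Z^*)|}{B}\le\frac{Ef(Z)}B+\frac\Lambda{\sqrt s}\,E\|\nabla_Sf(Z^*)\|.$$

If $\|Z-a\|\le R$, then at most $m/4$ coordinates of $Z-a$ have modulus $\Lambda/2$ or more. Given $(S_0,Z)$, the index $\nu$ is uniform on at least $m/2$ coordinates. So the left side is at least $\frac12E\,f(Z)\mathbf 1(\|Z-a\|\le R)$.

Take $f=f_a$, sum over $a$, and apply $\mathbb E$. By (7) and $\sum_af_a\le2$,

$$\frac\eta8\le\frac2B+\frac{40\Lambda\varepsilon}{\sqrt s}\le\frac\eta{16}+\frac\eta{25},$$

which is false. ∎

### 4.3 The Upper Bounds

A *grouping rule of width $\rho$* is a randomized, data-dependent partition of $\{1,\dots,k\}$ such that always $\|X_i-X_j\|\le\rho$ within blocks. Estimating each $\theta_i$ by the mean of its block gives $\|\hat\theta_i-X_i\|\le\rho$. Hence (2) holds with $R=\rho+\sqrt{d/(1-\delta)}$. It therefore suffices to construct narrow rules that rarely separate tied units.

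The following lemma is known. Part (a) is due to Charikar et al. (1998). For the extension in (b), compare Naor (2017).

**Lemma 5.** *Let $\rho>0$ and let $\mathcal Y\subset\mathbb R^d$ be finite.*

*(a) There is a random partition of $\mathcal Y$ into sets of diameter at most $\rho$ that separates any $y,y'$ with probability at most $C\sqrt d\,\|y-y'\|/\rho$.*

*(b) Suppose every point of $\mathcal Y$ is within $b$ of one of at most $K$ centers, $K\ge2$. Then $\sqrt d$ can be replaced by $\sqrt{d\wedge\log K}$, with diameters at most $2\rho+6b$.*

**Proof of (b).** The Johnson–Lindenstrauss lemma maps the centers into dimension $O(\log K)$ while multiplying their distances by factors in $[1/2,1]$. By Kirszbraun's theorem this map extends to a 1-Lipschitz map on $\mathbb R^d$. Apply (a) to the image of $\mathcal Y$ and pull the partition back. Two points in one block have centers at distance at most $2(\rho+2b)$. ∎

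**Proposition 6.** *Let $0<\varepsilon\le1/20$ and $1/\varepsilon\le G\le k$. There is a grouping rule of width $C\,r(G,d,\varepsilon)$ that, for every $\theta\in\Theta_G$, separates any two tied units with probability at most $\varepsilon$.*

**Proof.** Put $L=\log G$ and $\ell=\log(L/\varepsilon)>1$. If $d\le L/\ell$, apply Lemma 5(a) to the $X_i$ with $\rho=Cd/\varepsilon$, and use $E\|X_i-X_j\|\le\sqrt{2d}$ for tied units. So assume $d>L/\ell$.

The idea is to denoise before rounding. We shall bring tied units from distance $\sqrt d$ to distance $\sqrt{L/\ell}$, while moving them by at most $Cr(G,d,\varepsilon)$.

*Step 1: Reduction to a prior.* A rule of given width assigns to each data point a probability vector on the finitely many partitions, supported on those of that width. These rules form a convex, weak\* compact subset of a product of $L^\infty$ spaces. Each separation probability is affine and weak\* continuous on this set.

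By the minimax theorem and the finite intersection property, it suffices to treat an arbitrary finitely supported prior on triples $(\theta,I_1,I_2)$ with $\theta\in\Theta_G$, $I_1\ne I_2$ and $\theta_{I_1}=\theta_{I_2}=:\vartheta$. We must find a rule that separates $I_1$ and $I_2$ with overall probability at most $\varepsilon$. The rule may depend on the prior, but its width may not.

Draw $\lceil3G\log(10/\varepsilon)\rceil\le G^2$ units at random with replacement. They miss the group of $I_1$ with probability at most $\varepsilon/10$. Hence there is a fixed set $\mathcal K$ of at most $G^2$ units which, with prior probability at least $1-\varepsilon/10$, contains a unit $I_0$ with $\theta_{I_0}=\vartheta$. We condition the prior on this event, at a cost of $\varepsilon/10$.

*Step 2: The denoiser.* Let $u\in[1/4,1/2]$ and $t\in(0,1/4]$, to be chosen below. With independent standard normal vectors $N_0,\dots,N_k$, put

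$$X_i'=X_i+\sqrt{\tfrac{1-u}u}\,N_i,\qquad X_i''=X_i-\sqrt{\tfrac u{1-u}}\,N_i,\qquad Y_i=X_i''+\sqrt{\tfrac1t-\tfrac1{1-u}}\,N_0 .$$

Given $\theta$, the samples $X'$ and $X''$ are independent, with variances $1/u$ and $1/(1-u)\le2$. Note that $N_0$ is shared by all units. We have $Y_{I_1}=\vartheta+\zeta/\sqrt t$, where $\zeta$ is standard normal and independent of $(\theta,I_0,I_1,I_2,X')$. The same holds for $Y_{I_2}$.

Let $D(y)$ be the mean of the distribution on values $v$ with weights proportional to

$$P(\vartheta=v\mid X')\,e^{-t\|y-v\|^2/2},$$

and put $y_i=D(Y_i)$. Thus $y_{I_1}=E(\vartheta\mid X',Y_{I_1})$. The Jacobian of $D$ at $Y_{I_1}$ is $tA_t$, where $A_t=\mathrm{Cov}(\vartheta\mid X',Y_{I_1})$.

Given $(\theta,I_1,I_2,X',N_0)$, the vectors $X''_{I_1}$ and $X''_{I_2}$ are i.i.d. normal. The Gaussian Poincaré inequality therefore gives

$$E\|y_{I_1}-y_{I_2}\|^2\le4t^2\,E\,\mathrm{tr}A_t^2. \tag{8}$$

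*Step 3: Choosing $u$ and $t$.* Let $\mu(t)$ be the minimum mean squared error for $\vartheta$ given $(X',\vartheta+\zeta/\sqrt t)$. Let $\mu_*(t)\le\mu(t)$ be the same quantity when $I_0$ is also given.

We use two standard identities for a finitely supported vector observed in Gaussian noise of precision $t$. The mutual information equals half the integral from $0$ to $t$ of the minimum mean squared error (Guo, Shamai & Verdú (2005)). The derivative of that error is minus the expected trace of the squared posterior covariance (see, e.g., El Alaoui & Montanari (2022)). We apply them conditionally on $X'$ and on $(X',I_0)$.

Put $t_1=\frac14\min(1,\sqrt{L/d})$. The entropy of $I_0$ is at most $2L$, so the chain rule for mutual information gives $\int_0^{t_1}(\mu-\mu_*)\le4L$. Integrating by parts,

$$\int_0^{t_1}t\,E\,\mathrm{tr}A_t^2\,dt=\int_0^{t_1}\mu-t_1\mu(t_1)\le4L+t_1\big(\mu_*(0)-\mu_*(t_1)\big). \tag{9}$$

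Let $h(u)$ be the minimum mean squared error for $\vartheta$ given $I_0$ and an observation of all of $\theta$ with precision $u$. Then $\mu_*(0)=h(u)$. Also $h(u)\le d/u$, because $\vartheta=\theta_{I_0}$. Furthermore $\mu_*(t_1)\ge h(u+t_1)$, because an additional observation of all units is at least as informative as one of unit $I_0$. Now

$$\int_{1/4}^{1/2}\big(h(u)-h(u+t_1)\big)\,du\le\int_{1/4}^{1/4+t_1}h\le4dt_1 .$$

So we can fix $u$ with $\mu_*(0)-\mu_*(t_1)\le16dt_1$. The right side of (9) is then at most $5L$.

The interval $[t_1e^{-\ell/4},t_1]$ has logarithmic length $\ell/4$. It therefore contains a $t$ with $t^2E\,\mathrm{tr}A_t^2\le20L/\ell$. Fix this $t$. By (8),

$$E\|y_{I_1}-y_{I_2}\|\le\sqrt{80L/\ell}. \tag{10}$$

*Step 4: The displacement.* Let $\tilde\vartheta$ be the point among the centers $X'_j$, $j\in\mathcal K$, that is nearest to $Y_{I_1}$. Let $\Xi$ be the maximum of $|\langle\zeta,e\rangle|$ over the unit vectors $e$ pointing from $X'_{I_0}$ to the other centers. Expanding $\|Y_{I_1}-\tilde\vartheta\|^2\le\|Y_{I_1}-X'_{I_0}\|^2$ gives

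$$\|\tilde\vartheta-\vartheta\|^2-\|X'_{I_0}-\vartheta\|^2\le\frac{2\,\Xi}{\sqrt t}\big(\|\tilde\vartheta-\vartheta\|+\|X'_{I_0}-\vartheta\|\big).$$

Hence $\|\tilde\vartheta-\vartheta\|\le\|X'_{I_0}-\vartheta\|+2\Xi/\sqrt t$.

Write $[W]=(E\|W\|^L)^{1/L}$. A standard normal vector in $\mathbb R^d$ has $[W]\le\sqrt{d+L}$, and $[\Xi]\le|\mathcal K|^{1/L}\sqrt L\le e^2\sqrt L$. Conditional Jensen gives $[y_{I_1}-\vartheta]\le2[\tilde\vartheta-\vartheta]$. The vectors $y_{I_2}-\vartheta$ and $y_{I_1}-\vartheta$ have the same law. So for $i=I_1$ and $i=I_2$,

$$[y_i-X_i]+[y_i-X'_{I_0}]\le C\sqrt{d+L/t}.$$

By the choice of $t$, and since $\ell^2\le3e^{\ell/2}$,

$$\frac Lt\le4\max(L,\sqrt{Ld})\,e^{\ell/4}\le4\big(d+Le^{\ell/2}\big)\le4d+\frac{12L^2}{\ell^2\varepsilon^2}\le12\,r(G,d,\varepsilon)^2 .$$

The last step uses $d\wedge L\ge L/\ell$.

Call unit $i$ *regular* if $y_i$ is within $b=C\,r(G,d,\varepsilon)$ both of $X_i$ and of some center. For $C$ large enough, Markov's inequality shows that each of $I_1$ and $I_2$ is irregular with probability at most $e^{-2L}\le\varepsilon/20$.

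*Step 5: Rounding.* Make the irregular units singletons. Partition the regular ones by applying Lemma 5(b) to their $y_i$, with $K=G^2$ and $\rho=C\varepsilon^{-1}\sqrt{(d\wedge L)L/\ell}$. The width is at most $2\rho+8b\le Cr(G,d,\varepsilon)$. By (10), for $C$ large enough this partition separates $I_1$ and $I_2$ with probability at most $\varepsilon/2$. The total error is at most $\varepsilon/10+\varepsilon/10+\varepsilon/2<\varepsilon$.

[Measurability causes no difficulty. Given the data and the $N_i$, one may use instead the partition of that width with the smallest posterior separation probability.] ∎

**Proposition 7.** *For $k\ge2$ and $0<\varepsilon\le1/20$, there is a grouping rule of width $C(\sqrt d+k\sqrt{\log(k/\varepsilon)})$ that, for every $\theta$, separates any two tied units with probability at most $\varepsilon$.*

**Proof.** Put $X_i'=X_i+N_i$ and $X_i''=X_i-N_i$, with independent standard normal $N_i$. Let $e_{ij}$ be the unit vector in the direction $X_i'-X_j'$. Put

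$$\tau=\sqrt{8\log(2k^2/\varepsilon)},\qquad b=\sqrt d+\sqrt{2\log(4/\varepsilon)}.$$

Link $i$ and $j$ if $|\langle X_i''-X_j'',e\rangle|\le\tau$ for all of these unit vectors $e$, and form the connected components. Then turn every unit with $\|N_i\|>b$ into a singleton.

Since $X''$ is independent of $X'$, a tied pair is separated with probability at most $k^2e^{-\tau^2/8}+2\cdot\varepsilon/4=\varepsilon$. For $i\ne j$ in one block,

$$\|X_i'-X_j'\|=\langle X_i'-X_j',e_{ij}\rangle\le\langle X_i''-X_j'',e_{ij}\rangle+4b\le k\tau+4b .$$

So the width is at most $k\tau+6b$. ∎

### 4.4 Proofs of the Theorems

We first recall the classical bound. Take a normal prior for $\theta_1$ with variance tending to infinity, and apply Anderson's inequality. For every estimator and every $\eta\le1/2$ this gives

$$\inf_\theta P_\theta\big(\|\hat\theta_1-\theta_1\|\le\eta\sqrt d/2\big)\le P(\chi_d^2\le\eta^2d/4)\le(\eta\sqrt e/2)^d<\eta. \tag{11}$$

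**Proof of Theorem 3, and hence of Theorems 1(i) and 2.** The upper bound is Proposition 6. For the lower bound, let $L=\log G$ and $\ell=\log(L/\varepsilon)$. For a small $c_0\le1/2$, take

$$m=d\wedge\lceil c_0L\rceil,\qquad s=\lceil m/2\rceil\wedge\lceil c_0L/\ell\rceil .$$

Then $s\le L$. So $s\log(s/\varepsilon)\le s\ell\le c_0L+\ell$, and $\ell\le\log L+L/(1+\gamma)$. The logarithm of the left side of (3) is therefore at most

$$(c_0L+3)\log(66/\eta)+c_0L+\frac L{1+\gamma}+2\log L .$$

This is at most $L$ if $c_0=c_0(\gamma,\eta)$ is small and $G\ge G_0(\gamma,\eta)$. Moreover,

$$ms\ge\tfrac12c_0^2\,(d\wedge L)(d\wedge L/\ell).$$

Apply Proposition 4 or (11), according to which term of $r$ is larger. We obtain $\theta$ and $i$ with

$$P_\theta\big(\|\hat\theta_i-\theta_i\|\le c\,r(G,d,\varepsilon)\big)<\eta. \tag{12}$$

If $G<G_0$, then $1/\varepsilon\le G_0$, so $r/\sqrt d$ is bounded and (11) alone gives (12).

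Taking $\eta=1/2$ proves the lower bound for the radius. For the diameter, consider the $\theta$ and $i$ in (12). With probability at least $\delta'-\eta$, the set $C_i$ contains both $\theta_i$ and $\hat\theta_i$, and these points are more than $c\,r$ apart. ∎

**Proof of Theorem 1(ii).** The upper bound is Proposition 7. For the lower bound, place $\theta_1,\dots,\theta_k$ on a line with spacing $\Delta=\gamma\sqrt{\log(1/\varepsilon)/8}$. Moving $\theta_{i+1}$ by $\Delta$ creates a tie. Hölder's inequality for the likelihood ratio, with exponent $p=4/\gamma$, then gives

$$P_\theta(\hat\theta_i\ne\hat\theta_{i+1})\le\varepsilon^{1-1/p}e^{(p-1)\Delta^2/2}\le\varepsilon^{1-\gamma/2}.$$

So all $k$ estimates coincide with probability at least $1-\varepsilon^{\gamma/2}$. A ball of radius $R$ contains at most $1+2R/\Delta$ of the means. Averaging the coverage probabilities in (2) over $i$ yields

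$$\delta\le\varepsilon^{\gamma/2}+\frac12+\frac{2R}{k\Delta}.$$

If $\varepsilon^{\gamma/2}\le(\delta-1/2)/2$, this gives $R\ge(\delta-1/2)k\Delta/4$. Otherwise $k$ and $1/\varepsilon$ are bounded in terms of $\delta$ and $\gamma$. In both cases (11) completes the proof. ∎

**Proof of Theorem 1(iii).** Here $\log(1/\varepsilon)\asymp\log k$. The upper bound follows from Proposition 7 if $k\le1/\varepsilon$, and from Proposition 6 with $G=k$ otherwise.

An $\varepsilon$-sparse estimator is also $\varepsilon'$-sparse for $\varepsilon'=\max(\varepsilon,\,132^3\log k/k)$. For large $k$ we have $\varepsilon'\le1/20$. Proposition 4 with $G=k$, $m=s=1$ and $\eta=1/2$ then gives $R_1\ge1/(8000\varepsilon')$. The bound (11) supplies the term $\sqrt d$ and covers bounded $k$. ∎

## 5 Summary

- In the normal means model, preserving zeros with uniform error $\varepsilon$ adds only a term of order $\sqrt{\log(1/\varepsilon)/n}$ to the radius of an honest confidence ball. Preserving ties adds at least a multiple of $1/(\varepsilon\sqrt n)$ once $k\ge\varepsilon^{-1-\gamma}$.
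- Outside the window $\varepsilon^{-1+\gamma}<k<\varepsilon^{-1-\gamma}$, the smallest radius is determined up to constants jointly in $k$, $d$ and $\varepsilon$. Inside the window a logarithmic gap remains.
- If ties matter only when there are at most $G\ge\varepsilon^{-1-\gamma}$ groups, none of them small, the radius depends on $G$ and not on the number of units. "Oracle" results proved under separation conditions do not reveal this cost.
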